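# Reinforcement Learning from Impatient Humans: Minimax Rates for Dynamic Choices under General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning from dynamic discrete choices, a human discounts the future and the learner uses her choices to maximize the undiscounted reward. Existing finite-sample guarantees assume geometric discounting. We determine how much data is needed to undo other forms of impatience, including hyperbolic discounting and limited lookahead. The answer depends on one number $\rho\ge1$, the root of an explicit renewal equation. If $\rho=1$, polynomially many trajectories suffice in linear MDPs. If $\rho>1$, the minimax suboptimality with horizon $H$ and $n$ trajectories is of order
$$\sum_{h=1}^H\min\{1,\rho^{H-h}/\sqrt n\},$$
up to a polynomial rescaling of $n$. Each additional step that is learned therefore multiplies the required data by $\rho^2$. If episodes survive each step with probability at most $\lambda<1$, the horizon-free minimax rate is $n^{-\zeta}$ up to logarithms, where
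$$\zeta=\min\Big\{\frac12,\ \Big(1-\frac{\log\rho}{\log(1/\lambda)}\Big)_+\Big\}.$$
One polynomial-time pessimistic algorithm attains all these rates.

## 1 Introduction

Li, Yang and Wang (2023) study offline Reinforcement Learning with Human Feedback (RLHF) under a *Dynamic Discrete Choice* (DDC) model. Their human makes logit choices and discounts by a factor $\gamma$, which represents her myopia. Their algorithm, DCPPO, estimates her action values, removes the discounted future to recover the reward, and plans pessimistically without discounting. In their bounds, myopia costs only a factor $1+\gamma$.

Human impatience is usually described by other discount functions, such as a hyperbolic one or a cutoff after a few steps. Three difficulties then arise. (i) The human's values satisfy no one-step Bellman equation. (ii) The reward at each step is recovered from the rewards already recovered at later steps, so errors can compound. (iii) A human who mispredicts her own behavior acts on plans that never appear in the data. We ask:

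> *How many trajectories does it take to undo a human's impatience when it is not geometric?*

In a finite-horizon problem with a reference action, backward induction recovers the reward from exact choice probabilities. The difficulty is therefore statistical.

**Our Results.** We associate an *amplification rate* $\rho$ with each model of the human (Definition 2.5) and prove three results.

(i) A polynomial-time algorithm learns the reward at step $h$ with error $\rho^{H-h}/\sqrt n$, up to polynomial factors. Pessimistic planning turns this into a policy guarantee (Theorems 3.2 and 4.1).

(ii) The whole learning curve is optimal (Theorem 5.1). When $\rho>1$, the minimax suboptimality is proportional to $H-\log_\rho\sqrt n$ until this quantity is logarithmically small.

(iii) With randomly ending episodes there are two phase transitions (Theorem 5.2). The rate is $n^{-1/2}$ up to logarithms if $\lambda\le\rho^{-2}$. It is a slower power of $n$ if $\rho^{-2}<\lambda<\rho^{-1}$. If $\lambda\ge\rho^{-1}$, no learner is consistent uniformly over horizons.

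For example, consider a naive human with discount function $1/(1+t)$, under the normalization of Li et al. Then $\rho\approx1.255$. The sample complexity is about $1.575^H$, and the transitions occur at $\lambda\approx0.635$ and $\lambda\approx0.797$.

### 1.1 Related Work

**Finite-Sample Learning from Dynamic Choices.** DCPPO builds on the inversion of Hotz and Miller (1993). Later work treats empirical risk minimization (Kang et al., 2025), general reward normalizations (van der Laan et al., 2025a), efficient inference (van der Laan et al., 2025b) and reward transfer (Hao et al., 2026). These works assume geometric discounting. The factor $|\mathcal A|e^H$ in the bounds of Li et al. comes from rarely chosen actions. The exponential found here has a different cause: it occurs when every choice has at least inverse-polynomial probability.

**Non-Geometric Discounting.** Evans et al. (2016) infer the preferences of naive and sophisticated agents by Bayesian methods. Skalse and Abate (2024) characterize partial identifiability under general discounting, and we use their Boltzmann-naive model. Abbring et al. (2020) study identification for sophisticated quasi-hyperbolic agents, and show that the utility is unique given the discount parameters. Chase and Prasad (2018) study the learnability of discounting models themselves. We know of no earlier sample complexity bounds for reward or policy learning from the dynamic choices of such agents. Our identity (3.1) is a stochastic version of the correspondence between discounting and altruism toward future selves, due to Sáez-Martí and Weibull (2005).

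**Offline Reinforcement Learning and Pessimism.** Our planning step is the pessimistic value iteration of Jin et al. (2021). Wang et al. (2021) show that errors can grow geometrically in offline policy evaluation through feature extrapolation. Our hard instances are tabular and well covered, and would be easy if rewards were observed.

### 1.2 Notations and Preliminaries

An MDP has horizon $H$, state sets $\mathcal S_h$, a fixed initial state, a finite action set $\mathcal A$, and rewards $r_h\in[-1,1]$. Each kernel $P_h(\cdot\mid s,a)$ has total mass at most $\lambda\in(0,1]$. The missing mass ends the episode, after which all functions are zero. Taking $\lambda=1$ includes the usual episodic setting.

Let $J(\pi)=\mathbb E_\pi\sum_h r_h$ and $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$, where $\pi^*$ is optimal. We write $\mathbb E_b$ for expectation under the human's policy $\pi_b$, and set
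$$\|g\|_h^2=\mathbb E_b[g(s_h,a_h)^2],\qquad \mu=\sqrt\lambda,\qquad \omega_h=\mu^{h-1}.$$
Thus $\|g\|_h\le\omega_h\|g\|_\infty$. The operator $[\cdot]_R$ clips to $[-R,R]$. The letter $c$ denotes positive absolute constants. The relations $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the discount function and $\lambda$.

## 2 Problem Formulation

The learner observes $n\ge3$ independent state-action trajectories, without rewards. The human has a known discount function $1=D_0\ge D_1\ge\dots\ge0$ and chooses according to
$$\pi_{b,h}(a\mid s)\propto\exp Q_h(s,a).$$
A *sophisticated* human predicts her own behavior correctly:
$$Q_h(s,a)=\mathbb E_b\Big[\sum_{t=0}^{H-h}D_t\,r_{h+t}\ \Big|\ s_h=s,a_h=a\Big].\tag{2.1}$$
For $D_t=\gamma^t$ this is the model of Li et al. A *naive* human expects to follow the plan that looks best now:
$$Q_h=r_h+P_hV^1_{h+1},\qquad V^j_h(s)=\max_a\{D_jr_h+P_hV^{j+1}_{h+1}\}(s,a),\qquad V^j_{H+1}=0.\tag{2.2}$$
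We call $j$ the *lag*. The learner knows which type of human she faces.

**Assumption 2.1 (Discounting).** For a sophisticated human, $D$ is arbitrary. For a naive human, $D$ is of *hyperbolic type*: $D_t>0$, the ratio $D_{t+1}/D_t$ is nondecreasing, $D_2/D_1<D_3/D_2$, and $D_t=O(1/t)$.

**Assumption 2.2 (Linear MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\phi^\top w_h$ with $\|w_h\|\le\sqrt d$. For every bounded $g$, we have $P_hg=\phi^\top u$ for some $u$ with $\|u\|\le\sqrt d\|g\|_\infty$.

**Assumption 2.3 (Anchor Action).** A known action $a_0$ satisfies $r_h(s,a_0)=0$ and $\pi_{b,h}(a_0\mid s)\ge p$. It is an *exit* if it also ends the episode and $\phi(s,a_0)=0$. We set $\iota=0$ for the model with an exit and $\iota=1$ for the model with a general anchor.

An exit gives the normalization $Q_h(s,a_0)=0$ of Li et al. The general anchor is the usual normalization in econometrics. One can always take $p=|\mathcal A|^{-1}\exp(-2\sum_{t<H}D_t)$, so $1/p$ is polynomial in $H$ and $|\mathcal A|$ whenever $D_t=O(1/t)$.

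Let $\psi(s,a)=\phi(s,a)-\phi(s,a_0)$ and $\Sigma_h=\mathbb E_b[\phi\phi^\top]$, evaluated at step $h$.

**Assumption 2.4 (Coverage).** There are $C^*,C\ge1$ such that the following hold at every step.

(i) $\mathbb E_{\pi^*}[\phi\phi^\top]\preceq C^*\Sigma_h$.

(ii) $\omega_h|g(s,a)|\le\sqrt C\|g\|_h$ for every $g$ of the form $\phi^\top v$ or $\psi^\top v$. This is required only for $a=a_0$ if the human is sophisticated, and for all $a$ if she is naive.

For a sophisticated human with an exit, (ii) is vacuous and only single-policy coverage remains.

Define $f_1,f_2,\dots$ by
$$\Big(\sum_{t\ge0}D_tz^t\Big)^{-1}=1-\sum_{t\ge1}f_tz^t.$$

**Definition 2.5 (Amplification Rate).** Let $k_t$, for $t\ge1$, be given by the following table.

| | Exit | General anchor |
|---|---|---|
| Sophisticated | $0$ | $\lvert f_t\rvert$ |
| Naive | $D_t$ | $2D_t-D_1^t$ |

If $\sum_tk_t\le1$, set $\rho=1$. Otherwise let $\rho>1$ be the solution of $\sum_tk_t\rho^{-t}=1$.

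Lemma E.1 shows that $0\le k_t\le2$, so $\rho$ is well defined. Some examples follow.

- A sophisticated human with log-convex $D$ has $\rho=1$. Indeed, Kaluza's (1928) theorem gives $f_t\ge0$, and positivity of the series $\sum D_tz^t$ on $[0,1)$ then gives $\sum f_t\le1$. This covers geometric, quasi-hyperbolic and hyperbolic discounting.
- A sophisticated human who counts only $m\ge2$ steps, so that $D_t=\mathbf 1\{t<m\}$, has $2\rho^{-m}+\rho^{-1}=1$ under a general anchor. For $m=2$ this gives $\rho=2$.
- A naive human with $D_t=1/(1+t)$ has $\rho\approx1.255$ with an exit and $\rho\approx1.376$ with a general anchor.

## 3 Reward Learning under General Discounting

Write $U_h=Q_h-r_h$ for the continuation value. The log-odds are $\ell_h(s,a)=Q_h(s,a)-Q_h(s,a_0)$, and therefore
$$r_h(s,a)=\ell_h(s,a)-U_h(s,a)+U_h(s,a_0).$$
For a sophisticated human, (2.1) and the relation $D_t=\sum_{j=1}^tf_jD_{t-j}$ give
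$$U_h(s,a)=\sum_{t=1}^{H-h}f_t\,\mathbb E_b[Q_{h+t}(s_{h+t},a_{h+t})\mid s_h=s,a_h=a].\tag{3.1}$$
This identity replaces the Bellman equation.

The algorithm uses only the first $T$ steps. Set $T=H$ if $\lambda=1$, and $T=\min\{H,\lceil\log n/\log(1/\lambda)\rceil\}$ otherwise. Put
$$N=T+\sum_{t<H}\lambda^t,\qquad \xi=c\log(dNn),\qquad \bar\rho=\max\{1,\rho\mu\},$$
with $c$ sufficiently large. All true values are bounded by $N$. Note that $N=2H$ if $\lambda=1$, and $N\lesssim\log n$ otherwise.

Split the data into folds $I_1,\dots,I_T,I'_1,\dots,I'_T$ of size $m=\lfloor n/2T\rfloor$. We assume $m\ge1$, since our bounds are otherwise trivial. Ridge regression of a target $Y$ at step $h$, on a given fold, returns
$$\widehat{\mathbb E}_h[Y]=\phi^\top\Lambda_h^{-1}\sum_i\phi(s_h^i,a_h^i)Y^i,\qquad \Lambda_h=\xi I+\sum_i\phi(s_h^i,a_h^i)\phi(s_h^i,a_h^i)^\top .$$

**Algorithm 1 (Reward Learning).** All estimates at steps after $T$ are zero. For $h=T,\dots,1$, using the fold $I_h$:

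1. Let $\hat\theta_h$ maximize the logit likelihood with logits $\phi^\top\theta$ over $\|\theta\|\le N\sqrt d$. Set $\hat\ell_h=\psi^\top\hat\theta_h$.
2. For a sophisticated human, set $\hat U_h=\widehat{\mathbb E}_h\big[\sum_{t=1}^{T-h}f_t\hat Q_{h+t}\big]$. For a naive human, set $\hat U_h=\widehat{\mathbb E}_h[\hat V^1_{h+1}]$.
3. Set $\check r_h(s,a)=\hat\ell_h(s,a)-\hat U_h(s,a)+\hat U_h(s,a_0)$ and $\hat r_h=[\check r_h]_1$.
4. For a sophisticated human, set $\hat Q_h(s,a)=[\hat\ell_h(s,a)+\hat U_h(s,a_0)]_N$.
5. For a naive human, compute $W^j_h=\max_a\{D_j\check r_h+\widehat{\mathbb E}_h[\hat V^{j+1}_{h+1}]\}$ for $1\le j\le h$. Then set
$$\hat V^1_h=[W^1_h]_N,\qquad \hat V_h^{j+1}=D_j\hat V_h^1+[W_h^{j+1}-D_jW_h^1]_{2N}\quad(1\le j<h).$$

The algorithm solves $T$ convex programs and $O(T^2)$ regressions. Step 5 clips differences between lags. This preserves a cancellation that is needed for the exact value of $\rho$.

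### 3.1 First Step: Recovering the Log-Odds

**Lemma 3.1 (Log-Odds Recovery).** For each $h\le T$, with probability at least $1-e^{-\xi}$,
$$\|\hat\ell_h-\ell_h\|_h\le cNd\sqrt{\xi/(pm)}.$$

*Proof.* See Appendix A.

### 3.2 Second Step: Removing the Future

**Theorem 3.2 (Reward Estimation).** Under Assumptions 2.1–2.3 and 2.4(ii), there is an absolute constant $c_1$ such that, with probability at least $1-1/n$, for all $h\le T$,
$$\|\hat r_h-r_h\|_h\le\varepsilon_h:=c_1N^7d\sqrt{\frac{C\xi}{pn}}\;\bar\rho^{\,T-h}.$$

*Proof.* See Appendix B.

**Remark.** To see how errors grow, take a sophisticated human with $D=(1,1,0,\dots)$. Suppose that action $a$ leads to a state whose average reward is overestimated by $\epsilon$, while $a_0$ leads to one where it is underestimated by $\epsilon$. Then $r_h(s,a)$ is wrong by $2\epsilon$. If the human rarely takes $a_0$, this error passes almost intact into the average reward at $s$, and it can double again at the previous step.

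## 4 Policy Learning via Pessimistic Value Iteration

Early rewards may be estimated so poorly that it is better to ignore them. Define
$$\Xi=c_1N^7d^{3/2}\sqrt{CC^*\xi/p},\qquad \mathcal H=\{h\le T:\ \Xi\bar\rho^{\,T-h}/\sqrt n\le\lambda^{h-1}\}.$$
Let $r'_h,\hat r'_h,\varepsilon'_h$ equal $r_h,\hat r_h,\varepsilon_h$ for $h\in\mathcal H$, and zero otherwise.

**Algorithm 2 (Pessimistic Value Iteration).** Set $\tilde V_{T+1}=0$. For $h=T,\dots,1$, using the fold $I'_h$:

1. Set $\beta_h=c(N\sqrt{d\xi}+\sqrt m\,\varepsilon'_h)$, with $c$ sufficiently large.
2. Set $\tilde Q_h=\big[\widehat{\mathbb E}_h[\hat r'_h+\tilde V_{h+1}]-\beta_h\|\phi\|_{\Lambda_h^{-1}}\big]_{T-h+1}$.
3. Let $\tilde\pi_h$ be greedy for $\tilde Q_h$, and set $\tilde V_h=\max_a\tilde Q_h$.

After step $T$ the policy acts arbitrarily.

**Theorem 4.1 (Suboptimality Gap).** Under Assumptions 2.1–2.4,
$$\mathbb E\,\mathrm{SubOpt}(\tilde\pi)\le c\sum_{h=1}^T\min\Big\{\lambda^{h-1},\frac{\Xi\,\bar\rho^{\,T-h}}{\sqrt n}\Big\}+\frac{c\,\Xi}{\sqrt n}.$$

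*Proof.* See Appendix C.

When $\rho=1$, the bound is polynomial in all parameters. In particular, the setting of Li et al., with a sophisticated human, an exit and single-policy coverage, remains tractable for every nonincreasing discount function.

## 5 Minimax Rates

Fix $D$, the type of human and the type of anchor. Let $\mathfrak R_n(H,\lambda,\Gamma)$ be the minimax expected suboptimality over instances that satisfy Assumptions 2.2–2.4 with $d,1/p,C,C^*\le\Gamma$. Below, $b$ is a sufficiently large constant depending only on $D$ and $\lambda$.

**Theorem 5.1 (Fixed Horizon).** Suppose that $\rho>1$ and $\Gamma\ge bH^b$. Then
$$\sum_{h=1}^H\min\Big\{1,\frac{\rho^{H-h}}{\sqrt n}\Big\}\ \lesssim\ \mathfrak R_n(H,1,\Gamma)\ \lesssim\ \sum_{h=1}^H\min\Big\{1,\frac{\mathrm{poly}(H,\Gamma,\log n)\,\rho^{H-h}}{\sqrt n}\Big\}.$$

*Proof.* See Appendix D.

Take $\Gamma$ polynomial in $H$ and $n=\lceil\rho^{2xH}\rceil$ with $x>0$ fixed, and let $H\to\infty$. For $x<1$, the minimax suboptimality is of order $(1-x)H$. For $x>1$, it is exponentially small. Thus a constant fraction of the horizon can be lost even with exponentially many trajectories.

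**Theorem 5.2 (Randomly Ending Episodes).** Suppose that $\lambda<1$ and $\Gamma\ge b(\log n)^b$. Then
$$n^{-\zeta}\ \lesssim\ \sup_H\mathfrak R_n(H,\lambda,\Gamma)\ \lesssim\ \mathrm{poly}(\Gamma,\log n)\,n^{-\zeta},\qquad \zeta=\min\Big\{\frac12,\Big(1-\frac{\log\rho}{\log(1/\lambda)}\Big)_+\Big\}.$$

*Proof.* See Appendix D.

The two transitions have a simple source. An error at step $h$ reaches the first step with weight $(\lambda\rho)^h$, and only about $n\lambda^h$ trajectories survive to measure it. The influence of late steps vanishes when $\lambda\rho<1$. Their sampling noise is harmless only when $\rho\sqrt\lambda\le1$.

The lower bounds use tabular MDPs with known transitions in which every state-action pair is covered. The instances for naive humans have seven states and rewards in $[0,1]$.

## 6 Conclusion

The statistical cost of undoing a human's discounting is governed by the rate $\rho$. It determines the sample complexity, the learning curve at a fixed horizon, and the convergence exponent under random termination.

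We assume that the discount function and the type of human are known, and we have not optimized the polynomial factors. Our hard instances have step-dependent rewards. Some such feature is needed at a fixed horizon, because a well-covered final step reveals a stationary reward directly. Partially naive humans, and naive humans outside Assumption 2.1, remain open.

## A Proof for Lemma 3.1

By Assumption 2.2, $Q_h=\phi^\top\theta_h$ with $\|\theta_h\|\le N\sqrt d$. We first use the standard Hellinger argument for maximum likelihood. Let
$$\mathsf H^2(\theta)=\mathbb E_b\sum_a\big(\sqrt{\pi_\theta(a\mid s_h)}-\sqrt{\pi_{b,h}(a\mid s_h)}\big)^2.$$
The square root of the likelihood ratio of one observation has mean $1-\mathsf H^2(\theta)/2$. Take a $1/m$-net of the parameter ball with log-cardinality at most $d\xi$. By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$ every net point satisfies
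$$\sum_i\log\frac{\pi_\theta(a_h^i\mid s_h^i)}{\pi_{b,h}(a_h^i\mid s_h^i)}\le-m\mathsf H^2(\theta)+4d\xi .$$
Log-probabilities are $2$-Lipschitz in $\theta$. At the net point $\theta'$ nearest to $\hat\theta_h$, the left side is therefore at least $-2$. Hence $\mathsf H^2(\theta')\le cd\xi/m$.

Fix a state and write $\pi_a=\pi_{b,h}(a\mid s)$. Put $x_a=\psi(s,a)^\top(\theta'-\theta_h)$ and $y_a=\log(\pi_{\theta'}(a\mid s)/\pi_a)$. Then $x_{a_0}=0$, the difference $x_a-y_a$ does not depend on $a$, and $|y_a|\le4N\sqrt d$. Since $|e^{y/2}-1|\ge|y|/(2+|y|)$,
$$p\sum_a\pi_ax_a^2\le\frac12\sum_{a,a'}\pi_a\pi_{a'}(x_a-x_{a'})^2\le\sum_a\pi_ay_a^2\le(2+4N\sqrt d)^2\sum_a\pi_a(e^{y_a/2}-1)^2.$$
Take expectations over the state and use $|\psi^\top(\hat\theta_h-\theta')|\le2/m$. ∎

## B Proof for Theorem 3.2

Each regression target is built from folds other than the one on which it is fitted. We may thus apply Lemma E.3 conditionally on those folds. There are $O(N^2)$ applications of that lemma and of Lemma 3.1. By the choice of $\xi$, they all succeed with probability at least $1-1/n$.

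All targets are bounded by $3N^2$. So, for
$$\alpha=cN^2d\sqrt{\xi/(pm)}$$
with $c$ large, every regression error and every log-odds error has $\|\cdot\|_h$-norm at most $\alpha$. If $T<H$, we also have $\mu^T\le n^{-1/2}$.

**Sophisticated human.** Let $\epsilon_h=\omega_h\sup_s|\hat U_h-U_h|(s,a_0)$ for $h\le T$, and $\epsilon_h=0$ for $h>T$. Since clipping does not increase the error,
$$|\hat Q_h-Q_h|\le|\hat\ell_h-\ell_h|+\epsilon_h/\omega_h\qquad(h\le T).$$
Let $Z_h$ be the error of the regression that defines $\hat U_h$, and put
$$Z'_h=\sum_{t\le T-h}\mathbb E_b\big[|\hat\ell_{h+t}-\ell_{h+t}|\,\big|\,s_h,a_h\big]+\sum_{t>T-h}\mathbb E_b\big[|Q_{h+t}|\,\big|\,s_h,a_h\big].$$
Both $Z_h$ and $Z'_h$ are linear in $\phi$. Jensen's inequality and Lemma 3.1 bound the norm of the first sum. The second sum is zero if $T=H$, and otherwise has norm at most $\omega_hN^2\lambda^{T-h+1}\le N^2/\sqrt n$. For a suitable constant in $\alpha$, we obtain $\|Z_h\|_h+\|Z'_h\|_h\le\alpha$.

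The episode survives $t$ more steps with probability at most $\lambda^t$, and $|f_t|\le1$. So (3.1) gives, pointwise,
$$|\hat U_h-U_h|\le|Z_h|+Z'_h+\omega_h^{-1}\sum_{t\ge1}|f_t|\mu^t\epsilon_{h+t}.\tag{B.1}$$
With an exit, $\epsilon_h=0$. With a general anchor, evaluate (B.1) at $(s,a_0)$ and use Assumption 2.4(ii). In both cases,
$$\epsilon_h\le\sqrt C\alpha+\sum_tk_t\mu^t\epsilon_{h+t}.$$
Lemma E.2 gives $\epsilon_h\le N\sqrt C\alpha\bar\rho^{\,T-h}$. Taking norms in (B.1), we conclude that
$$\|\hat r_h-r_h\|_h\le\|\hat\ell_h-\ell_h\|_h+\|\hat U_h-U_h\|_h+\epsilon_h\le4N\sqrt C\alpha\bar\rho^{\,T-h}.$$

**Naive human.** By Assumption 2.4(ii), each regression error and log-odds error at step $h$ is uniformly at most $\alpha_h=\sqrt C\alpha/\omega_h$. Write
$$v_h^j=\hat V_h^j-V_h^j,\qquad y_h^j=v_h^{j+1}-D_jv_h^1,\qquad q_h(s)=P_hv^1_{h+1}(s,a_0).$$
Then
$$|\check r_h-r_h+P_hv^1_{h+1}-q_h|\le3\alpha_h.\tag{B.2}$$
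The expression maximized in $W_h^j$ therefore differs from the one in (2.2) by $P_hy^j_{h+1}+D_jq_h$, up to an error of $4\alpha_h$. Since $q_h$ does not depend on the action,
$$|W_h^j-V_h^j-D_jq_h|\le\lambda\|y^j_{h+1}\|_\infty+4\alpha_h.$$
Also, $|q_h|\le\iota\lambda\|v^1_{h+1}\|_\infty$.

Put $X_h=\omega_h\|v_h^1\|_\infty$ and $Y_h^j=\omega_h\|y_h^j\|_\infty$. Let $b_j=D_{j+1}-D_1D_j$, which lies in $[0,1]$ by Assumption 2.1. The clipping in Step 5 can only decrease $|v_h^1|$ and $|y_h^j|$. With $\alpha'=11\sqrt C\alpha$, we get
$$\begin{aligned}X_h&\le\mu\,(Y^1_{h+1}+\iota D_1X_{h+1})+\alpha',\\ Y_h^j&\le\mu\,(Y^{j+1}_{h+1}+D_jY^1_{h+1}+\iota b_jX_{h+1})+\alpha'.\end{aligned}\tag{B.3}$$
The quantities at step $T+1$ are at most $\alpha$. We have absorbed them into $\alpha'$, so they may be set to zero in (B.3).

Unrolling the two recursions gives
$$X_h\le\sum_{i\ge1}(\iota D_1)^{i-1}\mu^iY^1_{h+i}+N\alpha',\qquad Y_h^1\le\sum_{j\ge1}\mu^j(D_jY^1_{h+j}+\iota b_jX_{h+j})+N\alpha'.$$
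Substitute the first into the second, and use the telescoping identity
$$D_t+\iota\sum_{j=1}^{t-1}b_jD_1^{t-j-1}=D_t+\iota(D_t-D_1^t)=k_t.\tag{B.4}$$
The result is $Y_h^1\le\sum_tk_t\mu^tY^1_{h+t}+2N^2\alpha'$ for $2\le h\le T$. By Lemma E.2, $Y^1_h\le2N^3\alpha'\bar\rho^{\,T-h}$, and hence $X_h\le3N^4\alpha'\bar\rho^{\,T-h}$. Now (B.2) yields
$$\|\hat r_h-r_h\|_h\le cN^4\sqrt C\alpha\bar\rho^{\,T-h}.$$

In both cases the theorem follows from $m\ge n/(4N)$. ∎

## C Proof for Theorem 4.1

Condition on the event of Theorem 3.2. The fold $I'_h$ is independent of $\hat r_h$ and $\tilde V_{h+1}$. By Bernstein's inequality, with probability at least $1-e^{-\xi}$,
$$\sum_{i\in I'_h}(\hat r'_h-r'_h)^2(s_h^i,a_h^i)\le2m\varepsilon_h'^2+c\xi.$$
For any reals $e_i$, we have $\|\sum_i\phi_ie_i\|^2_{\Lambda_h^{-1}}\le\sum_ie_i^2$. Combine this with Lemma E.3, applied to the target $r'_h+\tilde V_{h+1}$. Outside an event of probability $1/n$, for all $h$,
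$$\big|\widehat{\mathbb E}_h[\hat r'_h+\tilde V_{h+1}]-r'_h-P_h\tilde V_{h+1}\big|\le\beta_h\|\phi\|_{\Lambda_h^{-1}}.$$
The function $r'_h+P_h\tilde V_{h+1}$ lies in the clipping range, so
$$0\le r'_h+P_h\tilde V_{h+1}-\tilde Q_h\le2\beta_h\|\phi\|_{\Lambda_h^{-1}}.$$

Let $J'$ denote values under the reward $r'$. Summing the left inequality along $\tilde\pi$ gives $\tilde V_1\le J'(\tilde\pi)$. Summing the right inequality along $\pi^*$ gives
$$J'(\pi^*)-\tilde V_1\le2\sum_{h\le T}\beta_h\,\mathbb E_{\pi^*}\|\phi\|_{\Lambda_h^{-1}}\le2\sum_{h\le T}\beta_h\sqrt{2C^*d/m}.$$
The last step uses Assumption 2.4(i) and $\Lambda_h\succeq m\Sigma_h/2$. The right side is at most
$$c\sum_{h\in\mathcal H}\Xi\bar\rho^{\,T-h}/\sqrt n+c\,\Xi/\sqrt n.$$

For every policy, $|J-J'|\le\sum_{h\notin\mathcal H}\lambda^{h-1}$. The steps after $T$ contribute at most $N/n$ to this sum, and the failure events cost at most $4N/n$ in expectation. The definition of $\mathcal H$ completes the proof. ∎

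## D Proof for Theorems 5.1 and 5.2

**Upper bounds.** Apply Theorem 4.1. For $\lambda=1$, the term $\Xi/\sqrt n$ is absorbed by the summand $h=H$, unless it exceeds $1$. In that case the trivial bound $2H$ suffices. For $\lambda<1$, the choice of $T$ gives
$$\bar\rho^{\,T}/\sqrt n\lesssim\max\{n^{-1/2},\,n^{-1+\log\rho/\log(1/\lambda)}\}.$$
When $\zeta=0$, use the trivial bound $2/(1-\lambda)$.

**Two-point reduction.** Consider two instances, labelled $+$ and $-$, with the same transitions. Let
$$G=\inf_\pi\{\mathrm{SubOpt}^+(\pi)+\mathrm{SubOpt}^-(\pi)\}.$$
If the KL divergence between the laws of the datasets is at most $1/2$, then their total variation distance is at most $1/2$. Every learner then has expected suboptimality at least $G/4$ on one of the two instances. By Hoeffding's lemma, logit vectors that differ by at most $x$ in each coordinate give choice laws with KL divergence at most $x^2/2$.

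A problem that ends after one step, with rewards $(0,\pm\delta,\mp\delta)$ and $\delta=c/\sqrt n$, gives $\mathfrak R_n\gtrsim n^{-1/2}$. This settles the case $\rho=1$ and the case of bounded $H$. From now on, assume that $\rho>1$ and that $H$ is sufficiently large.

### D.1 The Common Construction

Define $g_0=1$ and $g_j=\sum_{t=1}^jk_tg_{j-t}$, and let $\bar g_j=g_j\rho^{-j}$. By Lemma E.2, $\bar g_j\le1$, and any $L$ consecutive terms $\bar g_j$ have sum at least $1/2$, where $L$ depends only on $D$.

For an integer $H_0\in[L,H-2]$ and a number $\delta>0$, set
$$\eta_h=\begin{cases}\lambda/\rho,&h\le H_0,\\ \lambda(1-1/H),&h>H_0,\end{cases}\qquad \Pi_h=\prod_{l=h}^{H-1}\eta_l,\qquad M_h=\delta\rho^{H-h}\Pi_h.$$
Since $H$ is large, $\lambda/\rho\le\eta_h\le\lambda(1-1/H)$ for all $h$.

The states are a *hub* $o$, which is the initial state, and *lane* states $(\sigma,\tau)$ with a sign $\sigma=\pm1$. Let $\nu$ put mass $1/2$ on the hub and spread the rest uniformly over the lane. Each action other than an exit has a *nominal successor*. At step $h$, the process:

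- moves to the nominal successor with probability $\eta_h$;
- *resets* to a draw from $\nu$ with probability $\lambda-\eta_h$;
- ends otherwise.

At the hub, half of the non-anchor actions have a given lane state as nominal successor. The other half lead to the same state with the opposite sign. The anchor, unless it is an exit, chooses uniformly between these two states.

The *mirror map* flips all signs and exchanges the two halves of the hub actions. It preserves the transitions. We call a function *even* or *odd* according to its behavior under this map. Instance $-$ will be the mirror image of instance $+$.

**Proposition D.1.** There is $c_0>0$, depending only on $D$ and $\lambda$, with the following property. If $\max_hM_h\le c_0$, then there are two instances with $d,1/p,C,C^*\le\mathrm{poly}(H)$ such that:

(a) the KL divergence between their trajectory laws is $\lesssim\lambda^H\delta^2$;

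(b) $G\gtrsim\sum_{h\le H_0}\lambda^{h-1}M_h\,\bar g_{H-h-i}$, where $i=0$ for a sophisticated human and $i=2$ for a naive one.

Two observations apply to both constructions. First, a policy that never exits visits the hub at step $h\le H_0$ with probability $\gtrsim\lambda^{h-1}$.

Second, both constructions have polynomially many states and actions, all choice probabilities at least $1/\mathrm{poly}(H)$, and exit probabilities at most $1/(2H)$. The resets then give every state-action pair probability at least $\lambda^{h-1}/\mathrm{poly}(H)$ at each step $h\ge2$. At step $1$ the only state is the hub. The required parameter bounds follow by using one-hot features, with zero features for an exit.

### D.2 Sophisticated Human

Since $\rho>1$, the anchor is general. The lane states are $(\sigma,j)$ for $1\le j\le H$. Define
$$\chi(\sigma,j)=\sigma\,\mathrm{sgn}(f_j),\qquad \chi(o)=0,$$
with $\mathrm{sgn}(0)=1$. There are $4H$ non-anchor actions, each with nominal successor $(\sigma,\min\{j+1,H\})$. The anchor at a lane state $s$ has nominal successor $(\chi(s),1)$. The hub leads to $(\pm1,1)$.

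**Rewards.** At step $H$, give all non-anchor actions at $s$ the reward $y_{\chi(s)}$, where $y_0=0$ and
$$y_\pm\,q(y_\pm)=\pm\delta,\qquad q(y)=\frac{4He^y}{1+4He^y}.$$
The function $q$ is increasing and exceeds $1/2$ on $[-1,1]$. So solutions exist with $|y_\pm|\le2\delta$, and they satisfy $y_++y_-\le0$. Writing $V_h=\langle\pi_{b,h},Q_h\rangle$, we have $V_H=\delta\chi$.

For $h<H$, define backward
$$r_h(s,a)=U_h(s,a_0)-U_h(s,a).$$
Then $Q_h(s,a)=U_h(s,a_0)$ for every $a$. The human therefore chooses uniformly at every step before $H$.

**Amplification.** Consider the nominal chain under uniform actions, with first state $(+1,1)$. Let $m_t$ be the mean of $\chi$ at its $t$-th state. Unless an anchor is played, that state is $(+1,t)$. Hence
$$1-t/(2H)\le\mathrm{sgn}(f_t)\,m_t\le1\qquad(t<H).$$
After a reset, all later expectations of $\chi$ vanish by symmetry. By (3.1) and backward induction, $V_h=x_h\chi$, where
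$$x_H=\delta,\qquad \frac{x_h}{\Pi_h}=\sum_{t=1}^{H-h}f_tm_t\,\frac{x_{h+t}}{\Pi_{h+t}}.$$
Expand this recursion as a sum over compositions $t_1+\dots+t_l=H-h$. Each term is $\prod_i|f_{t_i}|$ times a factor between $\prod_i(1-t_i/2H)\ge1/2$ and $1$. Therefore
$$\tfrac12M_h\bar g_{H-h}\le x_h\le M_h\bar g_{H-h}.$$
Similarly,
$$|U_h|\le\sum_t|f_t|\,\frac{\Pi_h}{\Pi_{h+t}}\,x_{h+t}\le M_h.$$
So all rewards lie in $[-1,1]$ if $c_0\le1/2$.

**Divergence and gap.** The mirror instance has different choice probabilities only at step $H$, where the logits differ by at most $4\delta$. This proves (a).

The rewards before step $H$ are odd, and $y_++y_-\le0$. Thus $J^+(\pi)+J^-(\pi)\le0$ for every policy $\pi$. At the hub, the non-anchor rewards at step $h<H$ are $\pm x_h$. In either instance, a policy can collect $+x_h$ at every such visit and play the anchor elsewhere. Hence
$$G\ge2\sum_{h<H}\Pr(s_h=o)\,x_h,$$
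which proves (b). ∎

### D.3 Naive Human

The lane states are $(\sigma,\tau)$ with $\tau\in\{\mathsf S,\mathsf L,\mathsf X\}$. Besides the anchor there are two actions, *soon* and *late*, each in $H$ identical copies. The nominal successors are as follows.

| State | soon | late | anchor, if $\iota=1$ |
|---|---|---|---|
| $(\sigma,\mathsf S)$ or $(\sigma,\mathsf L)$ | $(-\sigma,\mathsf S)$ | $(\sigma,\mathsf L)$ | $(\sigma,\mathsf X)$ |
| $(\sigma,\mathsf X)$ | $(\sigma,\mathsf S)$ | $(\sigma,\mathsf L)$ | $(\sigma,\mathsf X)$ |
| $o$ | $(-1,\mathsf S)$ | $(+1,\mathsf S)$ | uniform on $(\pm1,\mathsf S)$ |

**Baseline.** Fix $\kappa$ with $D_2/D_1<\kappa<D_3/D_2$. Give each non-anchor action the even reward
$$\bar r_h(s,a)=\tfrac14\big(1+\mathbf 1\{\tau=\mathsf L\}+\kappa\eta_h\mathbf 1\{a=\text{soon},\ s\ne o,\ h<H\}\big),$$
where the first indicator is zero at the hub. At a lane state and a step $h<H$, the advantage of late over soon at lag $j$ is
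$$\eta_h(D_{j+1}-\kappa D_j)/4.\tag{D.1}$$
The anchor is worse than soon by at least $D_j/4$.

So the human plans soon at lag $1$ and late at every lag $j\ge2$, with margins $\gtrsim D_j$. Since $\kappa<1$, always playing late is optimal for the undiscounted baseline. At the hub, soon is equally good.

**Perturbation.** The two instances have rewards $\bar r\pm e$, where $e$ is odd and vanishes at the anchor. For the moment, hold the lane plans above fixed. Let $\mathrm{Odd}\,V$ denote the odd part of a value function in instance $+$.

Set $e_H=0$. At step $H-1$, set $e=0$ except for soon at lane states, where
$$e_{H-1}(s,\text{soon})=\sigma'\eta_{H-1}\delta/D_1$$
and $\sigma'$ is the sign of the nominal successor. For $h\le H-2$, define
$$e_h(s,a)=P_h\mathrm{Odd}\,V^1_{h+1}(s,a_0)-P_h\mathrm{Odd}\,V^1_{h+1}(s,a).\tag{D.2}$$
Resets contribute nothing to odd parts.

Let $v_h^j=\mathrm{Odd}\,V_h^j(+1,\mathsf S)$, which is also the value at $(+1,\mathsf L)$. Put
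$$x_h=\iota\,\mathrm{Odd}\,V_h^1(+1,\mathsf X),\qquad y_h^j=v_h^{j+1}-D_jv_h^1.$$
For $h\le H-2$, the table and (D.2) give
$$v_h^1=\eta_h(D_1x_{h+1}-y^1_{h+1}),\qquad v_h^j=\eta_h(D_jx_{h+1}+y^j_{h+1})\quad(j\ge2).$$
Using the row for $\mathsf X$ as well, and writing $b_j=D_{j+1}-D_1D_j$ as before, we obtain
$$x_h=\iota\eta_h(y^1_{h+1}+D_1x_{h+1}),\qquad y_h^j=\eta_h(y^{j+1}_{h+1}+D_jy^1_{h+1}+b_jx_{h+1}).$$

These formulas also give the correct values at $h=H-1$ if we use the formal terminal condition $y_H^1=\delta$, $x_H=0$, and $y_H^j=0$ for $j\ge2$. Divide by $\Pi_h$ and unroll as in Appendix B, using (B.4). This yields
$$y_h^1=\delta\Pi_hg_{H-h},\qquad x_h=\iota\delta\Pi_h\sum_{i=1}^{H-h}D_1^{i-1}g_{H-h-i}.\tag{D.3}$$

**The plans remain optimal.** Since $g_j\le\rho^j$ and $\rho>1$, (D.3) gives $|v_h^1|+x_h\lesssim M_h$ and $\|e_h\|_\infty\lesssim M_h$. Also $\eta_hM_{h+1}=M_h/\rho$, and $D$ is nonincreasing. Summing a geometric series along a plan shows that the odd part of every lane action value at lag $j$ is $\lesssim D_jM_h$ in absolute value.

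We now argue by backward induction. If the plans are optimal at later steps, the even parts of the next-step values agree at types $\mathsf S$ and $\mathsf X$. At type $\mathsf L$ the even part is larger by $D_{j+1}/4$. The reset contributes the same amount to every action other than an exit, whatever the plan at the hub. With an exit, all values $V^j$ are nonnegative.

The even parts therefore still have the gap (D.1), and the anchor still loses at least $D_j/4$. For small $c_0$, the odd parts cannot overturn these margins. So the fixed plans are optimal in both instances, and all rewards lie in $[0,1]$.

The logits are bounded by $\sum_{t<H}D_t\lesssim\log H$, so all choice probabilities are at least $1/\mathrm{poly}(H)$. With an exit, the other $2H$ logits are nonnegative, so the exit probability is at most $1/(2H)$.

**Divergence and gap.** By (D.2), the odd part of $Q_h(s,a)$ does not depend on $a$ when $h\le H-2$. The even parts agree in the two instances by mirror symmetry. Hence the choice probabilities differ only at step $H-1$, where the logits differ by at most $2\delta/D_1$. This proves (a).

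Let $\pi^+$ always play late. It is optimal for the baseline, as is its mirror image. Since $r^++r^-=2\bar r$,
$$G\ge2\,\mathbb E_{\pi^+}\sum_he_h.$$
Let $w_h$ be the expected sum of $e$ under $\pi^+$, starting from $(+1,\mathsf S)$ at step $h$ and stopping at the next reset. Put $z_h=w_h-v_h^1$. Then $z_{H-1}=\eta_{H-1}\delta$. For $h\le H-2$, we have $w_h=\eta_h(x_{h+1}-v^1_{h+1}+w_{h+1})$, and so
$$z_h=\eta_h\big(z_{h+1}+(1-D_1)x_{h+1}+y^1_{h+1}\big).$$
All terms are nonnegative, so $z_h\ge\delta\Pi_hg_{H-1-h}$ for $h\le H-1$.

Split the trajectory at its resets. Segments that start in the lane contribute zero in expectation, by oddness. A segment that starts at the hub at step $h\le H-2$ contributes
$$e_h(o,\text{late})+\eta_hw_{h+1}=\eta_hz_{h+1}\ge\rho^{-2}M_h\,\bar g_{H-2-h}.$$
Segments that start at the hub later contribute zero. This proves (b). ∎

### D.4 Choice of Parameters

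**Theorem 5.1.** Let $\lambda=1$ and $\Delta=H-\log_\rho\sqrt n$. Choose
$$H_0=\max\{L,\lfloor\Delta\rfloor-2\},\qquad \delta=c_2\min\{\rho^{-(H-H_0)},n^{-1/2}\},$$
with $c_2$ sufficiently small. We have $M_h\le\delta\rho^{H-H_0}$ for all $h$, and $M_h\asymp\delta\rho^{H-H_0}$ for $h\le H_0$. So Proposition D.1 applies, and the divergence between the datasets is at most $1/2$. Grouping the steps into windows of length $L$ gives
$$\mathfrak R_n\gtrsim H_0\min\{1,\rho^{\Delta-H_0}\}.$$
This is $\gtrsim\Delta$ if $\Delta\ge L+2$, and $\gtrsim\rho^\Delta$ otherwise. In both cases it is $\gtrsim\sum_{h=1}^H\min\{1,\rho^{\Delta-h}\}$.

**Theorem 5.2.** Let $\lambda<1$. Take $H=\lceil\log n/\log(1/\lambda)\rceil$, increased to a sufficiently large constant if necessary. Then $n\lambda^H\le1$. Choose
$$H_0=L,\qquad \delta=c_2\min\{1,(\lambda\rho)^{-H}\}.$$
We have $M_h\le\delta(\lambda\rho)^{H-h}$ for all $h$, and $M_h\gtrsim\delta(\lambda\rho)^H$ for $h\le L$. Proposition D.1 gives
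$$\mathfrak R_n\gtrsim\min\{1,(\lambda\rho)^H\}\asymp n^{-(1-\log\rho/\log(1/\lambda))_+}.$$
Together with the bound $\mathfrak R_n\gtrsim n^{-1/2}$, this completes the proof. ∎

## E Auxiliary Lemmas

**Lemma E.1.** For every nonincreasing discount function, $|f_t|\le1$. Consequently $0\le k_t\le2$.

*Proof.* We have
$$(1-z)\sum_{t\ge0}D_tz^t=1-\sum_{t\ge1}(D_{t-1}-D_t)z^t.$$
The weights on the right are nonnegative and sum to at most $1$. The coefficients of the reciprocal series are renewal probabilities, so they lie in $[0,1]$. Multiplying that series by $1-z$ gives $|f_t|\le1$. For a naive human, Assumption 2.1 gives $D_t\ge D_1^t$. ∎

**Lemma E.2.** (i) Suppose $x_h=0$ for $h>T$, and $x_h\le\alpha+\sum_tk_t\mu^tx_{h+t}$ for $h\le T$, where $\alpha\ge0$. Then $x_h\le\alpha(T-h+1)\bar\rho^{\,T-h}$ for $h\le T$.

(ii) If $\rho>1$, then $\bar g_j\le1$, and there is $L$ such that $\sum_{i=j}^{j+L-1}\bar g_i\ge1/2$ for all $j\ge0$.

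*Proof.* Part (i) follows by backward induction, because $\sum_tk_t\mu^t\bar\rho^{-t}\le\sum_tk_t\rho^{-t}\le1$.

For (ii), $\bar g_j$ is the probability that a random walk from $0$, with step law $k_t\rho^{-t}$, visits $j$. The walk jumps over a given window of length $L$ with probability at most
$$\sum_{i\ge1}\ \sum_{t\ge i+L}2\rho^{-t}.$$
This is at most $1/2$ for large $L$. ∎

**Lemma E.3 (Ridge Regression).** Let $Y$ be a fixed function of $(s_{h+1},a_{h+1},\dots)$ with $|Y|\le y$, where $y\ge1$. We may also add $r_h(s_h,a_h)$ to $Y$. Write $\mathbb E_b[Y\mid s_h,a_h]=\phi^\top u$ and $\widehat{\mathbb E}_h[Y]=\phi^\top\hat u$. With probability at least $1-3de^{-\xi/10}$,
$$\Lambda_h\succeq m\Sigma_h/2,\qquad \|\hat u-u\|_{\Lambda_h}\le cy\sqrt{d\xi}.$$
In particular, $\|\phi^\top(\hat u-u)\|_h\le cy\sqrt{d\xi/m}$.

*Proof.* By the Markov property and Assumption 2.2, we may take $\|u\|\le2y\sqrt d$. The regularizer thus contributes at most $2y\sqrt{d\xi}$ to $\|\hat u-u\|_{\Lambda_h}$.

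The residuals $e_i$ are conditionally centered and $y$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then gives, with probability at least $1-e^{-\xi}$,
$$\Big\|\sum_i\phi_ie_i\Big\|^2_{\Lambda_h^{-1}}\le y^2\Big(\log\frac{\det\Lambda_h}{\det(\xi I)}+2\xi\Big)\le cy^2d\xi.$$

For the covariance bound, put $B=m\Sigma_h+\xi I$ and $X_i=B^{-1/2}(\phi_i\phi_i^\top-\Sigma_h)B^{-1/2}$. These matrices are independent and centered, with $\|X_i\|\le1/\xi$ and $\|\sum_i\mathbb EX_i^2\|\le1/\xi$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\frac12\Big)\le2de^{-3\xi/28}.$$
Outside this event, $\Lambda_h\succeq B/2$. ∎
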